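\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\bU}{\overline U}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\title{Global controllability of the Boussinesq system with nonlinear Navier conditions by one heat source:\\ a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
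We consider the Boussinesq system in a smooth bounded domain of $\R^2$ or $\R^3$, with nonlinear Navier--slip and heat flux conditions. The wall laws are locally $C^{1,1}$, with no growth or sign assumption. The only control is a heat source in an arbitrary open set. We prove that every initial state of class $W^{2/3,6}$ can be driven exactly to any trajectory in the corresponding solution class, in any positive time, with one exception. The exception occurs when the domain is a three--dimensional solid of revolution with vertical axis and the friction torque about this axis is bounded above or below. The property then fails, and one additional control depending only on time restores it.

\medskip\noindent\textbf{R\'esum\'e.} Nous \'etudions le syst\`eme de Boussinesq dans un domaine born\'e r\'egulier, en dimension deux ou trois, avec des lois de frottement et de flux thermique localement $C^{1,1}$. Pour des donn\'ees $W^{2/3,6}$, une seule source de chaleur localis\'ee assure la contr\^olabilit\'e exacte globale aux trajectoires en tout temps, sauf si le domaine est un solide de r\'evolution tridimensionnel d'axe vertical et si le couple de frottement est major\'e ou minor\'e. Dans ce cas, la propri\'et\'e est fausse.
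\end{abstract}

\section{Introduction}

A heat source acts on a fluid only through buoyancy, which is a vertical force. In this paper we determine when such a source, confined to a small region, controls both the velocity and the temperature of a fluid that slips along the wall with nonlinear friction.

Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded connected open set with $C^\infty$ boundary and outer normal $n$. Fix $T>0$ and a nonempty open set $\omega\subset\Omega$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-\nabla\cdot Dy+(y\cdot\nabla)y+\nabla p=\theta e_N+u(t)b(x),\quad\nabla\cdot y=0&\text{in }Q,\\
\theta_t-\Delta\theta+y\cdot\nabla\theta=v1_\omega&\text{in }Q,\\
y\cdot n=0,\quad((Dy)n+f(x,y,\theta))_{tg}=0,\quad\partial_n\theta+g(x,y,\theta)=0&\text{on }\Sigma,\\
(y,\theta)(\cdot,0)=U_0&\text{in }\Omega.
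\end{array}\right.
\end{equation}
Here $U=(y,\theta)$ is the state, $Dy=\nabla y+\nabla y^t$, and $tg$ denotes the tangential part. The only assumption on the wall laws is
\[F=(f,g)\in C^{1,1}_{\rm loc}(\partial\Omega\times\R^{N+1};\R^{N+1}).\]
The profile $b\in C_c^\infty(\omega)^N$ is fixed. \emph{The main case is $b=0$}, where the heat source $v$ is the only control. The scalar function $u(t)$ is included to repair the one situation in which $v$ does not suffice.

Local controllability of the Navier--Stokes system under nonlinear Navier conditions goes back to Guerrero \cite{G}; Guerrero and Montoya \cite{GM} obtained local null controllability with $N-1$ controls. Our starting point is the theorem of Montoya \cite{M}. For $f=f(y)\in C^4$ with $f(0)=0$ and $g=0$, it gives local exact controllability of the Boussinesq system to trajectories with zero velocity, by $N-1$ distributed scalar controls. For related results with $N-1$ controls see \cite{Ca,HS}. Three questions are raised in \cite{M}: targets with nonzero velocity, nonlinear thermal conditions, and global controllability.

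For linear Navier conditions, global results were proved by Coron, Marbach and Sueur \cite{CMS} and, for the Boussinesq system, by Chaves-Silva et al.\ \cite{CS}. All components are controlled there, on a set meeting each component of the boundary. With a temperature control alone, global approximate controllability is known on the two--dimensional torus \cite{NR} and in a planar channel \cite{Ri}.

For the Navier--Stokes system with no--slip walls, Coron and Lissy \cite{CL} proved local null controllability by one scalar force. Very recently, global exact controllability to trajectories was established by Huang, Liu and Zhuo \cite{HLZ} and, with one scalar force, by Liao, L\"u, Wang and Zhang \cite{LLWZ}; see also Huang, Liu, Zhang and Zhuo \cite{HLZZ}. These proofs rest on oscillating potential flows whose trace on the wall tends to infinity. The trace is cancelled by boundary layers built for the Dirichlet condition. Since we assume nothing about $F$ at infinity, we need a construction in which the large oscillations never reach the wall.

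We now fix the functional setting. Let $V_q$, $H$ and $X$ be the spaces of pairs $(y,\theta)$ with $\nabla\cdot y=0$ and $y\cdot n=0$, of class $W^{1,q}(\Omega)$, $L^2(\Omega)$ and $W^{2/3,6}(\Omega)$ respectively. Set $V^*=(V_{6/5})'$ and, for an interval $I$,
\[\F(I)=L^6(I;V^*),\qquad\E(I)=L^6(I;V_6)\cap W^{1,6}(I;V^*)\cap C(\overline I;X).\]
Then $X\subset C^{1/6}(\overline\Omega)^{N+1}$ and $H\subset V^*$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, and $P$ for the Leray projection, acting on the velocity. For $\Psi=(\varphi,\psi)$ put
\begin{align*}
\langle\cA U,\Psi\rangle&=\int_\Omega\tfrac12Dy:D\varphi+\nabla\theta\cdot\nabla\psi,\\
\langle\cN(U),\Psi\rangle&=\int_\Omega(y\otimes y:\nabla\varphi+\theta y\cdot\nabla\psi+\theta\varphi_N)-\int_{\partial\Omega}F(x,U)\cdot\Psi.
\end{align*}
A solution of \eqref{sys} is a function $U\in\E(0,T)$ such that $U(0)=U_0$ and
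\begin{equation}\label{abs}
U'+\cA U=\cN(U)+G
\end{equation}
with $G=(ub,v1_\omega)$. A \emph{trajectory} $\bU=(\overline y,\overline\theta)$ is a solution with $G=0$. The linearized system is
\begin{equation}\label{lin}
Z'+\cA Z=\cN'(\bU)Z+G.
\end{equation}
With $A=\partial_UF(x,\bU)$, its adjoint reads
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
-\varphi_t-\Delta\varphi+\nabla\pi=(D\varphi)\overline y+\overline\theta\nabla\psi,\quad\nabla\cdot\varphi=0&\text{in }\Omega\times I,\\
-\psi_t-\Delta\psi=\overline y\cdot\nabla\psi+\varphi_N&\text{in }\Omega\times I,\\
\varphi\cdot n=0,\quad((D\varphi)n+(A^t\Psi)_{1,\dots,N})_{tg}=0,\quad\partial_n\psi+(A^t\Psi)_{N+1}=0&\text{on }\partial\Omega\times I.
\end{array}\right.
\end{equation}
Its solutions are taken in $L^2(I;V_2)\cap H^1(I;V_2')$.

Let $\cR$ be the space of rigid motions, that is, of fields $r$ with $Dr=0$. We call $(\Omega,b)$ \emph{exceptional} if there is $r_0\in\cR\setminus\{0\}$ with
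\[r_0\cdot e_N\equiv0,\qquad r_0\cdot n=0\text{ on }\partial\Omega,\qquad(b,r_0)=0.\]
A nonzero translation cannot be tangent to $\partial\Omega$. So the first two conditions mean that $N=3$, that $\Omega$ is invariant under rotations about a vertical axis, and that $r_0=e_3\times(x-x_*)$ up to a factor, with $x_*$ on the axis. In the exceptional case we set $\Psi_0=(r_0,0)$ and define the \emph{friction torque}
\[\cT(U)=\int_{\partial\Omega}f(x,U)\cdot r_0,\qquad U\in X.\]
Testing \eqref{abs} with $\Psi_0$ gives the balance of angular momentum
\begin{equation}\label{ang}
\frac{d}{dt}(U,\Psi_0)=-\cT(U)+\langle G,\Psi_0\rangle.
\end{equation}

Shrinking $\omega$, we assume that $\omega\Subset\Omega$. Fix a ball $B\Subset\omega$ and put
\[\cO(t)=\|D\varphi(t)\|_{L^2(B)}+\|\varphi_N(t)\|_{L^2(B)}+\|\psi(t)\|_{H^1(B)}+|(\varphi(t),b)|.\]
On a time interval $I$ we distinguish three cases:
\begin{itemize}
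\item[(I)] $(\Omega,b)$ is not exceptional;
\item[(II)] it is exceptional, and some $Z_*\in V_2$ satisfies $\int_{\partial\Omega}AZ_*\cdot\Psi_0\ge1$ a.e.\ in $I$;
\item[(III)] it is exceptional, and $\int_{\partial\Omega}AZ\cdot\Psi_0=0$ a.e.\ in $I$ for all $Z\in V_2$.
\end{itemize}
In case (III), $\Psi_0$ solves \eqref{adj} and is invisible to $\cO$. We let $|\Psi|_*=\|\Psi\|$ in cases (I) and (II), and $|\Psi|_*=\inf_{c\in\R}\|\Psi-c\Psi_0\|$ in case (III). The first result is an observability inequality for merely bounded coefficients.

\begin{theorem}\label{obs}
Let $\bU\in L^\infty(Q)$ and $A\in L^\infty(\Sigma)$. There are $C,\tau_*>0$, depending also on $Z_*$ in case {\rm(II)}, with the following property. If $I=(t_0,t_0+\tau)\subset(0,T)$, $\tau\le\tau_*$, and one of {\rm(I)--(III)} holds on $I$, then every solution of \eqref{adj} satisfies
\[|\Psi(t_0)|_*\le e^{C/\tau^2}\|\cO\|_{L^2(I)}.\]
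\end{theorem}

The main result is the following.

\begin{theorem}\label{main}
Let $F\in C^{1,1}_{\rm loc}$ and $T>0$, and let $\bU\in\E(0,T)$ be any trajectory. The following are equivalent.
\begin{itemize}
\item[(a)] For every $U_0\in X$ there are $v\in L^\infty(\omega\times(0,T))$ and $u\in C^1([0,T])$ such that the solution of \eqref{sys} exists on $[0,T]$ and $U(T)=\bU(T)$.
\item[(b)] Either $(\Omega,b)$ is not exceptional, or $\cT(X)=\R$.
\end{itemize}
\end{theorem}

Take $b=0$. Then the heat source alone gives (a), for all such wall laws, if $N=2$ or if $\Omega$ has no vertical axis of revolution. If $\Omega$ has such an axis, (a) holds for $f=k(x)y$ with $0\le k\not\equiv0$, and for every $f=f(y)$ with $f(y)\cdot y/|y|\to+\infty$ as $|y|\to\infty$. To see this, evaluate $\cT$ on multiples of $\Psi_0$. In the same domain, (a) fails for every bounded $f$. For $f=0$, \eqref{ang} rules out even local null controllability. No such obstruction exists for no--slip walls \cite{LLWZ}.

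Theorem \ref{main} answers the three questions of \cite{M} and implies the controllability theorem of that paper. Indeed, for $N=3$ and $j\in\{1,2\}$, one can always choose $b=b_0(x)e_j$ so that $(\Omega,b)$ is not exceptional. The temperatures $\theta_0\in H^1(\Omega)$ allowed in \cite{M} are covered as well. When $g=0$ and $f=f(y)$, the usual contraction argument gives a free solution for a short time, with $y$ in the class above and $\theta\in L^2(H^2)\cap H^1(L^2)$. This solution lies in $X$ at almost every time.

Several ingredients come from earlier work. The local scheme of Section \ref{s3} controls the linearized system by a symmetric stress, produces the stress by waves, and iterates. It is the scheme used for no--slip walls in \cite{HLZZ}; see also \cite{LLWZ}. In Section \ref{s4} we use saturation in the spirit of Agrachev and Sarychev \cite{AS}, and we transport the velocity as a one--form, as in \cite{HLZ,LLWZ}. The idea of producing the transport as the Stokes drift of harmonic fields that decay towards the wall is from \cite{HLZ}. What is new is an explicit version of this drift whose tails are small enough to be cut off inside $\Omega$ (Lemma \ref{stir}), its use with forces of zero resultant and torque, the absorption of the wall terms in Theorem \ref{obs}, and the analysis of the exceptional case.

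\section{A Carleman argument away from the wall}

We prove Theorem \ref{obs}. Take $I=(0,\tau)$ with $\tau$ small, and write $\|\cdot\|_1$ for the $H^1(\Omega)$ norm. Korn's inequality and the trace inequality give
\begin{equation}\label{en}
-\frac{d}{dt}\|\Psi\|^2+\frac1C\|\Psi\|_1^2\le C\|\Psi\|^2,\qquad
\|\Psi(t)\|^2+\int_t^{t'}\|\Psi\|_1^2\le C\|\Psi(t')\|^2\quad(t<t').
\end{equation}
It suffices to prove
\begin{equation}\label{one}
|\Psi(0)|_*\le e^{C/\tau^2}\|\cO\|_{L^2(I)}+e^{-1/\tau^3}|\Psi(\tau)|_*
\end{equation}
for solutions defined slightly beyond $\tau$. Indeed, apply \eqref{one} on consecutive intervals of lengths $\tau_j=2^{-j}\tau$, $j\ge1$. The remainder tends to zero, and the coefficient of $\|\cO\|_{L^2(I)}$ is at most $e^{4C/\tau^2}+\sum_j\exp(4C\tau_j^{-2}-\tau_j^{-3})$.

\medskip\noindent\emph{Step 1. Removing the rigid motions.}
Let $(\curl\varphi)_{ij}=\partial_j\varphi_i-\partial_i\varphi_j$; the divergence of a matrix is taken by rows. Fix $k\in C_c^\infty(B)$ with $\int k=1$. Define $r(t)\in\cR$ by $\int k(\varphi-r)=0$ and $\int k\curl(\varphi-r)=0$. Put
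\[\tilde\varphi=\varphi-r,\qquad\tilde\Psi=(\tilde\varphi,\psi),\qquad\zeta=\curl\tilde\varphi,\qquad\mathsf f=(D\tilde\varphi)\overline y+\overline\theta\nabla\psi.\]
Korn's inequality in $B$ gives $\|\tilde\Psi\|_{H^1(B)}\le C\cO$, hence $|r_N|\le C\cO$ in $\Omega$. Testing the equation $(\partial_t+\Delta)\curl\varphi=-\curl\mathsf f$ with $k$ gives $|\curl r_t|\le C\cO$. Moreover,
\begin{equation}\label{three}
(\partial_t+\Delta)\zeta=-\curl\mathsf f-\curl r_t,\qquad\Delta\tilde\varphi=\nabla\cdot\zeta,\qquad(\partial_t+\Delta)\psi=-\overline y\cdot\nabla\psi-\tilde\varphi_N-r_N.
\end{equation}
In particular $\zeta\in L^2(I;H^1_{\rm loc})$.

In case (I) put $\Psi^\sharp=\Psi$. The expression $\|r-Pr\|+\|r_N\|_{L^2(B)}+|(r,b)|$ is then a norm on $\cR$, and $\|r-Pr\|\le\|\tilde\varphi\|$ because $P\varphi=\varphi$.

In cases (II) and (III) we obtain a norm by replacing $|(r,b)|$ with $|(\curl r)_{12}|$. Choose the constant $c$ so that $(\curl(r(0)-cr_0))_{12}=0$, and put $\Psi^\sharp=\Psi-c\Psi_0$. Then $|(\curl(r(t)-cr_0))_{12}|\le C\|\cO\|_{L^2(I)}$. In all three cases it follows that
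\begin{equation}\label{comp}
\|\Psi^\sharp\|\le C\big(\|\tilde\Psi\|+\cO+\|\cO\|_{L^2(I)}\big),\qquad\|\tilde\Psi\|_1\le C\min(\|\Psi^\sharp\|_1,\|\Psi\|_1).
\end{equation}

\medskip\noindent\emph{Step 2. Interior estimates.}
Let $\eta\in C^2(\overline\Omega)$ be positive in $\Omega$, zero on $\partial\Omega$, and without critical points outside a compact subset of $B$ \cite{FI}. Set
\[s(t)=\frac1{t(\tau-t)},\qquad\xi=se^{\lambda\eta},\qquad\rho=\exp\big(\xi-se^{2\lambda\|\eta\|_\infty}\big),\qquad\rho_*(t)=\rho|_{\partial\Omega}.\]
Write $\|q\|_\rho=\|\rho q\|_{L^2(\Omega\times I)}$ and
\[J_i(q)=\lambda\|\xi^{(1+i)/2}\nabla q\|_\rho+\lambda^2\|\xi^{(3+i)/2}q\|_\rho,\qquad i=0,1.\]
We use two known Carleman inequalities. For $\lambda\ge\lambda_0$, $\tau\le\tau_1(\lambda)$, and $q\in L^2(I;H^1(\Omega))$ vanishing near $\partial\Omega$,
\begin{align}
J_0(q)&\le C(\|F_0\|_\rho+\lambda\|\xi F_1\|_\rho)+C_\lambda\|q\|_{L^2(B\times I)}&&\text{if }(\partial_t+\Delta)q=F_0+\nabla\cdot F_1,\label{cp}\\
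J_0(q)&\le C\|F_0\|_\rho+C_\lambda\|q\|_{L^2(B\times I)}&&\text{if }\Delta q=F_0.\label{ce}
\end{align}
Here $F_0,F_1\in L^2$, and $C$ is independent of $\lambda$ and $\tau$. The first is \cite[Theorem 1]{FGGP} with the large parameter equal to $1$, which is allowed for small $\tau$. The second is the elliptic inequality \cite{FI,FLZ}, applied at each time.

Apply them to $q_1=e^{\lambda\eta/2}\min(s,m)^{1/2}q$. The new terms are bounded by $C\lambda|\nabla q_1|+C(\lambda^2+\tau s)|q_1|$, and are absorbed because $\xi\ge s\ge4\tau^{-2}$. Letting $m\to\infty$ gives
\begin{equation}\label{cs}
J_1(q)\le C\|\xi^{1/2}Lq\|_\rho+C_\lambda\|q\|_{L^2(B\times I)},\qquad L\in\{\Delta,\partial_t+\Delta\}.
\end{equation}

Let $\chi(x)$ vanish for $\eta\le\tau^4/2$ and equal $1$ for $\eta\ge\tau^4$, with $|\nabla^j\chi|\le C\tau^{-4j}$ for $j\le2$. Apply \eqref{cp} to $\chi\zeta$, and \eqref{cs} to $\chi\tilde\varphi$ and $\chi\psi$. In the equation for $\chi\zeta$ we write $[\Delta,\chi]\zeta=2\nabla\cdot(\zeta\nabla\chi)-\zeta\Delta\chi$. By \eqref{three},
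\[J_0(\chi\zeta)\le CJ_1(\chi\tilde\Psi)+C_\lambda M,\qquad J_1(\chi\tilde\Psi)\le\frac C\lambda\big(J_0(\chi\zeta)+J_1(\chi\tilde\Psi)\big)+C_\lambda M,\]
where
\[M=\|\cO\|_{L^2(I)}+\tau^{-8}\big\|s1_{\{\eta<\tau^4\}}(|\tilde\Psi|+|\nabla\tilde\Psi|)\big\|_\rho.\]
We fix $\lambda$ large and obtain $\|\chi\tilde\Psi\|_\rho\le CM$. Put
\[S=\int_I\rho_*^2\|\Psi^\sharp\|_1^2,\qquad S_0=\int_I\tau s^2\rho_*^2\|\Psi^\sharp\|^2,\qquad\mathcal E=\|\cO\|_{L^2(I)}^2+e^{-\tau^{-7/2}}\|\Psi(\tau)\|^2.\]
Where $s\le\tau^{-4}$ and $\eta<\tau^4$, we have $\rho\le C\rho_*$. Where $s>\tau^{-4}$, we have $s\rho\le e^{-\tau^{-4}/C}$. Hence \eqref{en} and \eqref{comp} give
\begin{equation}\label{int}
\|\chi\tilde\Psi\|_\rho^2\le C\tau^{-24}S+C\mathcal E.
\end{equation}

\medskip\noindent\emph{Step 3. A weighted energy estimate.}
We claim that $S\le CS_0$. In cases (I) and (III), $\Psi^\sharp$ solves \eqref{adj}. The claim follows on multiplying the first inequality in \eqref{en} by $\rho_*^2$, since $|s'|\le\tau s^2$.

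In case (II), the equation for $\Psi^\sharp$ has the source $Z\mapsto-c\int_{\partial\Omega}AZ\cdot\Psi_0$. Put
\[S_1=\int_I\rho_*^2\|\Psi^\sharp\|^2\le\tau^3S_0,\qquad\tilde c=|c|\,\|\rho_*\|_{L^2(I)}.\]
The energy and trace inequalities now give $S\le CS_0+C\tilde c\,S_1^{1/4}S^{1/4}$. The substitution $t=\tau/2+\tau^2t'$ turns $s$ into $4\tau^{-2}+16t'^2/(1-4\tau^2t'^2)$. This shows that $\|\rho_*'\|_{L^2(I)}\le C\tau^{-2}\|\rho_*\|_{L^2(I)}$. Testing the equation for $\Psi^\sharp$ with $\rho_*^2Z_*$ therefore yields
\begin{equation}\label{cc}
\tilde c\le C(\tau^{-2}S_1^{1/2}+S^{1/2}).
\end{equation}
By Young's inequality, $S\le C(S_0+\tau^{-8/3}S_1)\le CS_0$.

\medskip\noindent\emph{Step 4. Absorbing the wall terms.}
Near the wall, $\eta$ is comparable to $\dist(\cdot,\partial\Omega)$. Integration along normals gives, for small $d$,
\[\|\tilde\Psi\|^2\le C\int_{\{\eta>d\}}|\tilde\Psi|^2+Cd^2\|\tilde\Psi\|_1^2.\]
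At times when $s\le\tau^{-4}$, take $d=\tau^{-1/4}/s\in[\tau^{15/4},\tau^{7/4}]$. Then $\tau s^2d^2=\tau^{1/2}$. On $\{\eta>d\}$ we have $\chi=1$ and $\rho\ge e^{\tau^{-1/4}}\rho_*$. The remaining times contribute at most $C\mathcal E$ to $S_0$. Step 3, \eqref{comp} and \eqref{int} thus give
\[S\le C\tau^{-7}e^{-2\tau^{-1/4}}(\tau^{-24}S+\mathcal E)+C\tau^{1/2}S+C\mathcal E.\]
Hence $S\le C\mathcal E$ for small $\tau$. Using \eqref{cc} in case (II), we get $\int_I\rho_*^2|\Psi|_*^2\le C\tau^{-4}\mathcal E$ in all cases. Since $\rho_*\ge e^{-C/\tau^2}$ on $(\tau/4,3\tau/4)$, \eqref{en} gives \eqref{one} with $\|\Psi(\tau)\|$ in place of $|\Psi(\tau)|_*$. In case (III) we apply this to $\Psi-c'\Psi_0$ and minimize over $c'$. This proves Theorem \ref{obs}.\qed

\section{Local controllability by a heat source}\label{s3}

The operator $\cA:V_6\to V^*$ has maximal $L^6$ regularity, with trace space $X=(V^*,V_6)_{5/6,6}$. That is, for $|I|\le T$, the problem $Z'+\cA Z=G$ with initial value $Z_0$ has a unique solution, and
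\[\|Z\|_\E\le C(\|Z_0\|_X+\|G\|_\F)\]
with $C$ independent of $I$. For the weak Stokes operator with Navier conditions this is due to Pr\"uss and Wilke \cite{PW}; for the Neumann Laplacian it is classical. Note also that $\cN:C(\overline\Omega)^{N+1}\to V^*$ and its derivative are Lipschitz on bounded sets.

\begin{lemma}\label{pert}
There is $\delta_*>0$ with the following property. Let $|I|\le T$, and let $\mathcal B(t):V_6\to V^*$ be strongly measurable with norm at most $\delta_*$. Let $\cM(t,\cdot)$ be measurable in $t$ and $L$--Lipschitz from the unit ball of $X$ to $V^*$. If $m:=\|Z_0\|_X+\|\cM(\cdot,0)\|_\F\le1/C_L$, then
\[Z'+\cA Z=\mathcal BZ+\cM(t,Z)\]
has a unique solution on $I$ starting from $Z_0$, and $\|Z\|_\E\le C_Lm$.
\end{lemma}

\begin{proof}
Extend $\cM$ to $X$ by radial retraction. On a subinterval $I'$, the right side is Lipschitz from $\E(I')$ to $\F(I')$ with constant $\delta_*+2L|I'|^{1/6}$. The contraction principle applies on a number of subintervals depending only on $L$. This gives the solution and the estimate, and the estimate keeps $Z$ in the unit ball.
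\end{proof}

Consequently, solutions of \eqref{abs} are unique. They persist, and vary continuously, under small changes of $(U_0,G)$ in $X\times\F$. Also, \eqref{lin} satisfies the maximal regularity estimate. If $G=0$ in \eqref{lin} on $(t_1,t_1+\tau)$, we apply this estimate to $(t-t_1)Z$ and use the $L^2$ energy estimate. This gives
\begin{equation}\label{smooth}
\|Z(t_1+\tau)\|_X\le C\tau^{-1}\|Z(t_1)\|.
\end{equation}

\medskip\noindent\textbf{Admissible forces.} A force $G$ on $I$ is \emph{admissible} if
\[G=(he_N+ub,v),\qquad h,v\in C_c^\infty(\omega\times I),\quad u\in C_c^\infty(I).\]
If $(y,\theta)$ solves \eqref{abs} with this force, then $(y,\theta+h)$ solves \eqref{sys} with the heat source
\begin{equation}\label{heat}
v+(\partial_t-\Delta+y\cdot\nabla)h,
\end{equation}
and it has the same initial and final values. So we may work with admissible forces.

\medskip\noindent\textbf{Waves.} For a matrix field $R$, define $[R]\in V^*$ by $\langle[R],\Psi\rangle=\int R:\nabla\varphi$. As $k$ ranges over $\R^N$, the vector $d(k)=|k|^2e_N-k_Nk$ takes every value with $d_N>0$; take $k\perp d$ in a plane containing $d$ and $e_N$. Hence the identity is interior to the convex cone generated by the matrices $d(k)\otimes d(k)$. We can therefore fix finitely many $k_j\ne0$, of distinct lengths, and linear forms $\ell_j$ such that, with $d_j=d(k_j)$,
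\[\ell_j(\mathrm{Id})>0,\qquad R=\sum_j\ell_j(R)\,d_j\otimes d_j\quad\text{for all symmetric }R.\]
Let $R\in C_c^\infty(\omega\times I)$ be symmetric, and let $\chi\in C_c^\infty(\omega\times I)$ equal $1$ on its support. For $\Lambda\ge C\|R\|_\infty$, $\Lambda>0$, and $\nu\ge1$, put
\begin{equation}\label{wave}
a_j=\chi\sqrt{2\ell_j(\Lambda\,\mathrm{Id}+R)},\quad\phi=\nu^{-2}\sum_ja_j\cos(\nu k_j\cdot x),\quad w=\nabla\partial_N\phi-(\Delta\phi)e_N,\quad W=(w,0).
\end{equation}
Then $\nabla\cdot w=0$. Gradients vanish in $V^*$, so
\[W'+\cA W=(-(\partial_t-\Delta)\Delta\phi\,e_N,0)\]
is admissible. The leading part of $w$ is $w^0=\sum_ja_jd_j\cos(\nu k_j\cdot x)$, and
\begin{equation}\label{mean}
w^0\otimes w^0=\Lambda\chi^2\mathrm{Id}+R+R_{\rm osc}.
\end{equation}
Here $R_{\rm osc}$ is a sum of terms $\frac12a_ia_j\,d_i\otimes d_j\cos(\nu(k_i\pm k_j)\cdot x)$ with $k_i\pm k_j\ne0$, and $[\chi^2\mathrm{Id}]=0$.

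\medskip\noindent\textbf{One step of the iteration.} Let $\bU$ be a trajectory, and let $I_*\subset(0,T)$ be a compact interval on which one of (I)--(III) holds. All spatial derivatives of $\bU$ are bounded on compact subsets of $\Omega\times I_*$. This is Serrin's bootstrap \cite{Se}: starting from $\bU\in L^\infty$, one alternates interior estimates for the heat equations satisfied by $\curl\overline y$ and $\overline\theta$ with those for $\Delta\overline y=\nabla\cdot\curl\overline y$. The same argument applies to \eqref{adj} on $(t_0,t_1)\subset I_*$. Each step gains one derivative and loses a factor $\sigma^{-1}$ from a time cutoff, so
\begin{equation}\label{reg}
\|\Psi\|_{L^2(t_0,t_1-\sigma;H^j(\omega))}\le C_j\sigma^{-j}\|\Psi(t_1)\|,\qquad0<\sigma\le1.
\end{equation}

\begin{proposition}\label{step}
Let $\gamma=10^{-4}$, let $\tau$ be small, and put $\varepsilon=e^{-1/\tau^3}$. Let $[t_0,t_0+4\tau]\subset I_*$ and $\|Z_0\|_X\le\varepsilon$. In case {\rm(III)} assume also that $|(Z_0,\Psi_0)|\le\varepsilon^{1+\gamma}$. Then there is an admissible force for which the solution with $U(t_0)=\bU(t_0)+Z_0$ satisfies
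\[\|(U-\bU)(t_0+4\tau)\|_X\le\varepsilon^{1+\gamma/2},\qquad\|U-\bU\|_\E+\|(h,u,v)\|_{C^2}\le\varepsilon^{1/3}.\]
The final state depends continuously on $Z_0$. In case {\rm(III)}, $(U-\bU,\Psi_0)$ varies by at most $\varepsilon^{1+2\gamma}$.
\end{proposition}

\begin{proof}
Shift time so that $t_0=0$. We write $\lesssim$ for an inequality up to a factor $e^{C/\tau^2}$; this factor is smaller than any fixed negative power of $\varepsilon$. Set
\[\mu=\varepsilon^\gamma,\qquad\Lambda=\varepsilon\mu^{-4},\qquad\nu=\mu^{-301}.\]

\emph{Linear control.} Let $Z_0^\perp=Z_0$ in cases (I) and (II). In case (III), let $Z_0^\perp$ be the part of $Z_0$ orthogonal to $\Psi_0$. By \eqref{en} and Theorem \ref{obs}, solutions of \eqref{adj} on $(0,3\tau)$ satisfy $|(Z_0^\perp,\Psi(0))|\lesssim\|Z_0\|\,\|\cO\|_{L^2(\tau,2\tau)}$. The Riesz theorem gives a symmetric $R$ and $h,v_0,v_1,u$, linear in $Z_0$ and of $L^2$ norm $\lesssim\varepsilon$, such that for all these solutions
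\[(Z_0^\perp,\Psi(0))+\int_\tau^{2\tau}\Big(\int_B(R:\nabla\varphi+h\varphi_N+v_0\psi+v_1\cdot\nabla\psi)+u\,(b,\varphi)\Big)dt=0.\]
Extend these functions by zero. Mollify them at scale $\mu$ in $x$ and then at scale $\mu^4$ in $t$, keeping their names. By \eqref{reg} with $j=2$, the first operation changes the left side by $\lesssim\varepsilon\mu\|\Psi(3\tau)\|$. The second changes it by no more. Indeed, the spatially mollified force has $L^2$ norm $\lesssim\varepsilon/\mu$, and the bound in $L^2(V_2)\cap H^1(V_2')$ gives $\|\Psi(\cdot+\sigma)-\Psi\|_{L^2(L^2)}\le C|\sigma|^{1/2}\|\Psi(3\tau)\|$.

Let $G_0=(he_N+ub,v_0-\nabla\cdot v_1)$, which is admissible. Let $Z_1$ solve \eqref{lin} with initial value $Z_0$ and force $G_0+[R]$. Since $\|Z_0-Z_0^\perp\|\le C\varepsilon\mu$, duality and \eqref{smooth} give
\[\|Z_1(4\tau)\|_X\lesssim\varepsilon\mu.\]
The derivatives $\partial_t^i\partial_x^j$ of the mollified functions are $\lesssim\Lambda\mu^{1/2-4i-j}$ in $L^\infty$. In particular $\|Z_1\|_\E\lesssim\Lambda$.

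\emph{Oscillating terms.} Define $W$ by \eqref{wave}, with $\chi$ supported in $\omega\times(\tau/4,11\tau/4)$. Then $|\partial_t^i\partial_x^ja_l|\le C_{ij}\Lambda^{1/2}\mu^{-4i-j}$ and $|w-w^0|\le C\Lambda^{1/2}\mu^{300}$. Let $Z_2$ solve \eqref{lin} with zero initial value and force $\cN'(\bU)W+[R_{\rm osc}]$. This force is a finite sum of functionals
\[\Psi\mapsto\int e^{\mathrm i\nu k\cdot x}E:\nabla\Psi,\qquad k\ne0,\quad\operatorname{supp}E\subset\operatorname{supp}\chi,\quad|\partial_x^jE|\le C_j\Lambda^{1/2}\mu^{-j}.\]
Each integration by parts in $x$ gains $(\nu\mu)^{-1}=\mu^{300}$. Twenty of them, with duality, \eqref{reg} and \eqref{smooth}, give
\[\|Z_2(4\tau)\|_X\lesssim\Lambda^{1/2}\mu^{6000}\le\varepsilon\mu.\]
For an arbitrary time $t$, we integrate by parts once on $(0,t-\sigma)$ and use \eqref{en} on the rest of $(0,t)$. With $\sigma=\mu^{120}$ this gives
\[\|Z_2(t)\|\le C\Lambda^{1/2}(\mu^{300}\sigma^{-2}+\sigma^{1/2})\le C\Lambda^{1/2}\mu^{60}.\]
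Moreover $\|Z_2\|_\E\le C\Lambda^{1/2}$, and $\|q\|_\infty\le C\|q\|^{1/10}\|q\|_{C^{1/6}}^{9/10}$ for every $q$. Hence $\|Z_2\|_\infty\le C\Lambda^{1/2}\mu^6$.

\emph{Nonlinear remainder.} Put $\mathcal Q(Y)=\cN(\bU+Y)-\cN(\bU)-\cN'(\bU)Y$. Then $\mathcal Q(W)=[w\otimes w]$, and on bounded sets
\[\|\mathcal Q(Y)-\mathcal Q(Y')\|_{V^*}\le C(\|Y\|_\infty+\|Y'\|_\infty)\|Y-Y'\|_\infty.\]
Consider the equation, with $Z_3(0)=0$,
\[Z_3'+\cA Z_3=\cN'(\bU)Z_3+\mathcal Q(W+Z_1+Z_2+Z_3)-\mathcal Q(W)+[w\otimes w-w^0\otimes w^0].\]
At $Z_3=0$ its right side is $\lesssim\Lambda\mu^6=\varepsilon\mu^2$. Lemma \ref{pert} gives a solution with $\|Z_3\|_\E\lesssim\varepsilon\mu^2$.

By \eqref{mean}, $U=\bU+W+Z_1+Z_2+Z_3$ solves \eqref{abs} with the admissible force $G_0+W'+\cA W$. The final error is $\lesssim\varepsilon\mu$. The $C^2$ norm of the controls and $\|U-\bU\|_\E$ are $\lesssim\Lambda^{1/2}\nu^4=\varepsilon^{1/2-1206\gamma}$. Every operation above is continuous in $Z_0$. In case (III) we have $\cT'(\bU)=0$, and $W$ vanishes on the wall. So
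\[|\cT(U)-\cT(\bU)|\le C\|Z_1+Z_2+Z_3\|_\infty^2\lesssim\varepsilon\mu^8,\]
and the last assertion follows from \eqref{ang}.
\end{proof}

\begin{theorem}\label{local}
Let $t_*$ be an interior point of $I_*$. For all small $\varepsilon_0>0$ and all $t_0$ in a fixed neighbourhood of $t_*$, the following holds for \eqref{sys} on $(t_0,T)$, with controls $v\in L^\infty$ and $u\in C^1$.
\begin{itemize}
\item[(i)] In cases {\rm(I)} and {\rm(II)}, every state $\bU(t_0)+Z_0$ with $\|Z_0\|_X\le\varepsilon_0$ can be driven to $\bU(T)$.
\item[(ii)] In case {\rm(III)}, consider a continuous curve of such states along which $(Z_0,\Psi_0)$ takes both values $\pm\varepsilon_0^{1+\gamma}$. Then some state on the curve can be driven to $\bU(T)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\varepsilon_{j+1}=\varepsilon_j^{1+\gamma/2}$, $\tau_j=|\log\varepsilon_j|^{-1/3}$ and $t_{j+1}=t_j+4\tau_j$. The $\tau_j$ decrease geometrically, so $t_j\to t_\infty\in I_*$ when $\varepsilon_0$ is small. For (i), apply Proposition \ref{step} on each interval $(t_j,t_{j+1})$ and use \eqref{heat}. Since $\sum\varepsilon_j^{1/3}<\infty$, we obtain a solution in $\E(t_0,t_\infty)$ with $U(t_\infty)=\bU(t_\infty)$. We continue with zero controls. The bounds of Proposition \ref{step} give $v\in L^\infty$ and $u\in C^1$.

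For (ii), put $\delta_j=\varepsilon_j^{1+\gamma}$ and $m_j=((U-\bU)(t_j),\Psi_0)$. Some closed parameter interval is mapped by $m_0$ onto $[-\delta_0,\delta_0]$. Suppose that a closed interval is mapped by $m_j$ onto $[-\delta_j,\delta_j]$. Proposition \ref{step} applies on it, $m_{j+1}$ is continuous, and
\[|m_{j+1}-m_j|\le\varepsilon_j^{1+2\gamma}\le\delta_j-\delta_{j+1}.\]
Hence a closed subinterval is mapped by $m_{j+1}$ onto $[-\delta_{j+1},\delta_{j+1}]$. For a parameter lying in all these nested intervals, we conclude as in (i).
\end{proof}

\section{Global controllability}\label{s4}

Because of Theorem \ref{local}(ii), we must approximate curves of states. In this section, therefore, \emph{states and forces may depend continuously on a parameter $\varsigma\in[-1,1]$}, with values in $X$ and $\F$. Times do not depend on $\varsigma$, and all approximations are uniform in $\varsigma$.

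Write $U_0\leadsto U_1$ if, for every $\varepsilon>0$, an admissible force drives $U_0$ to within $\varepsilon$ of $U_1$ in $X$, in a time less than $\varepsilon$. By continuous dependence, this relation is transitive. Hence
\[\cK=\{K\in X:\ U_0\leadsto U_0+cK\text{ for all }U_0\text{ and all }c\in C([-1,1])\}\]
is a closed linear subspace of $X$. Let $\cG$ be the closure of $\cK\cap V_6$ in $V^*$.

\begin{lemma}\label{split}
Let $U\in\E(0,T')$, $T'\le T$, solve \eqref{abs} with $G\in L^6(0,T';\cG)$. For every $\varepsilon>0$, an admissible force drives $U(0)$ to within $\varepsilon$ of $U(T')$ at some time in $[T',T'+\varepsilon]$.
\end{lemma}

\begin{proof}
By density and continuous dependence, we may assume that $G$ is a finite sum $\sum_ic_i(\varsigma,t)K_i$, with $c_i$ continuous and $K_i\in\cK\cap V_6$. Let $t_j=jT'/m$ and $J(t)=-\int_{t_{j-1}}^tG$ on $[t_{j-1},t_j)$. As $m\to\infty$, $J\to0$ in $L^\infty(V_6)$. By Lemma \ref{pert}, the solution of
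\[Z'+\cA Z=\cN(U+J+Z)-\cN(U)-\cA J,\qquad Z(0)=0,\]
exists for large $m$ and tends to zero in $\E$. The function $U+J+Z$ is a free solution between the times $t_j$, and it jumps by $\int_{t_{j-1}}^{t_j}G$ at $t_j$. After the last jump it equals $U(T')+Z(T')$. Fix $m$, and replace the jumps by short controlled arcs, starting with the last one. Continuous dependence determines the accuracy needed at each earlier jump.
\end{proof}

Call a vector field \emph{balanced} if it is orthogonal to $\cR$ in $L^2(\Omega)$, that is, if it has zero resultant and zero torque. Call an open set $O\subset\Omega$ \emph{active} if $(P\varphi,\psi)\in\cK$ for all $(\varphi,\psi)\in C_c^\infty(O)^{N+1}$ with $\varphi$ balanced. Fix a smooth $\beta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$, and put $\beta_\tau(t)=\beta(t/\tau)$.

\begin{lemma}\label{seed}
The ball $B$ is active. Moreover, $\cK$ contains $(Pb,0)$, and $(P(he_N),0)$ for all $h\in C_c^\infty(B)$.
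\end{lemma}

\begin{proof}
Let $K\in V_6$, and look for the solution with force $\beta_\tau'cK$ in the form $U=e^{-t\cA}U_0+\beta_\tau cK+Z$. Lemma \ref{pert} applies on $(0,\tau)$, with $L$ independent of $\tau$ and $\|\cM(\cdot,0)\|_\F=O(\tau^{1/6})$. So $U(\tau)\to U_0+cK$ as $\tau\to0$. The force is admissible when $K$ is $(Pb,0)$, $(P(he_N),0)$ or $(0,\psi)$ with $\psi\in C_c^\infty(B)$. These elements therefore lie in $\cK$.

Now take $K=(-P\nabla\cdot R_0,0)=[R_0]$, with $R_0\in C_c^\infty(B)$ symmetric. Fix $\tau$ and the solution $U$ above. Define $W_\nu$ by \eqref{wave} for $R=\beta_\tau'cR_0$, with $\Lambda$ and $\chi$ fixed. Let
\[Y_\nu'+\cA Y_\nu=\cN(U+W_\nu)-\cN(U)-[R],\qquad Y_\nu(0)=0.\]
By \eqref{mean} and the Riemann--Lebesgue lemma, the right side tends weakly to zero in $\F$ as $\nu\to\infty$, along any sequence of parameters $\varsigma$. The embedding $\E\subset C(\overline\Omega\times[0,\tau])$ is compact, so $Y_\nu\to0$ uniformly. The right side vanishes on a fixed interval ending at $\tau$, so $Y_\nu(\tau)\to0$ in $X$, as in \eqref{smooth}. Since $W_\nu$ is uniformly bounded, Lemma \ref{pert} gives $Z_\nu\to0$ in $\E$ with
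\[Z_\nu'+\cA Z_\nu=\cN(U+W_\nu+Y_\nu+Z_\nu)-\cN(U+W_\nu),\qquad Z_\nu(0)=0.\]
Then $U+W_\nu+Y_\nu+Z_\nu$ is a solution with the admissible force $W_\nu'+\cA W_\nu$. Its final value tends to $U(\tau)$. Thus $K\in\cK$.

Finally, a functional on $X$ that annihilates $\cK$ defines, through $\varphi\mapsto(P\varphi,0)$, a distribution in $B$ with zero symmetric gradient. This distribution is a rigid motion, so it annihilates balanced test fields. By the Hahn--Banach theorem, $B$ is active.
\end{proof}

The next lemma is purely kinematic. It moves particles across a sphere by flows which, outside that sphere, are potential up to a negligible tail.

\begin{lemma}\label{stir}
There are $1<\varrho_1<\varrho<2$ with the following property. For each unit vector $e$ there is a smooth divergence--free field $\overline w$ with $\overline w(\varrho e)\cdot e\ne0$ such that, for every $\kappa\in\R$, there are smooth fields $w_k$ and functions $q_k$ on $\R^N\times[0,1]$, supported in a fixed compact subset of $\{1<|x|<3\}$, satisfying:
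\begin{itemize}
\item[(i)] $w_k(t)$ is divergence--free and orthogonal to $\cR$;
\item[(ii)] $w_k=\nabla q_k$ for $\varrho_1\le|x|\le2$;
\item[(iii)] $w_k,q_k,\partial_tw_k,\partial_tq_k\to0$ in $C^2(\{|x|\ge2\})$, uniformly in $t$;
\item[(iv)] the flow $\Phi_k(t)$ of $w_k$ tends to $\exp(t\kappa\overline w)$ in $C^2$, uniformly in $t$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The drift.} Fix $\ell\in(0,1/4)$ so small that $\sum_{j\le\ell k}\binom kj2^j\le2^{k/200}$ for all $k$. Take $0\ne\mathsf g\in C_c^\infty(1-\ell,1)$ and put
\[\phi(x)=\mathsf g(|x|^{-2}),\qquad\mathsf A=\curl(\phi e),\qquad\overline w=\nabla\cdot\mathsf A=(\Delta\phi)e-\nabla\partial_e\phi.\]
Choose $\varrho$ with $\mathsf g'(\varrho^{-2})\ne0$, and then $1<\varrho_0<\varrho_1<\varrho$. We have $\overline w(\varrho e)\cdot e=(N-1)\varrho^{-1}\partial_{|x|}\phi(\varrho e)\ne0$. Replacing $\mathsf g$ by $\kappa\mathsf g$, we may assume $\kappa=1$.

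The Bernstein polynomials $p_k(z)=\sum_j\mathsf g(j/k)\binom kjz^j(1-z)^{k-j}$ converge to $\mathsf g$ on $[0,1]$ with all derivatives \cite{Lo}. Only indices $j\ge(1-\ell)k$ occur. Hence
\begin{equation}\label{bern}
p_k(z)=\sum_{3k/4\le m\le k}c_{k,m}z^m,\qquad\sum_m|c_{k,m}|\le C2^{k/200}.
\end{equation}

\emph{Harmonic fields.} Let $l=m-N+1\ge1$. Let $\mathsf h$ range over the harmonic functions on $\R^N\setminus\{0\}$, homogeneous of degree $1-m$, that extend a real orthonormal basis of spherical harmonics of degree $l$. The measure on the sphere is normalized. By orthogonal invariance, with $\hat x=x/|x|$,
\[\sum_{\mathsf h}\nabla\mathsf h\otimes\nabla\mathsf h=|x|^{-2m}\big(s_1\,\hat x\otimes\hat x+s_2(\mathrm{Id}-\hat x\otimes\hat x)\big),\qquad s_1\ge1,\quad s_2\ge0.\]
Apply this matrix to $e$. Since $|x|^{-2m}(e-2m(\hat x\cdot e)\hat x)$ is a gradient, taking the curl gives
\begin{equation}\label{id}
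\sum_{\mathsf h}(\nabla\mathsf h\otimes\nabla\partial_e\mathsf h-\nabla\partial_e\mathsf h\otimes\nabla\mathsf h)=c_m\curl(|x|^{-2m}e),\qquad c_m=s_2+\frac{s_1-s_2}{2m}\ge\frac1{2m}.
\end{equation}

Let $\chi\in C_c^\infty(1,3)$ equal $1$ on $[\varrho_0,2]$, and define
\[\mathsf X_{\mathsf h}=\chi(|x|)\nabla\mathsf h-l^{-1}|x|\chi'(|x|)(\mathrm{Id}-\hat x\otimes\hat x)\nabla\mathsf h.\]
This field is divergence--free, because the spherical Laplacian of $\mathsf h$ is $-l(m-1)\mathsf h$. Being compactly supported, it is orthogonal to translations. It is also orthogonal to each rotation $r$ about the origin, since $r\cdot\nabla\mathsf h$ has zero mean on spheres. Define $\mathsf X_{\partial_e\mathsf h}$ in the same way, with $l+1$ in place of $l$.

Enumerate the pairs $(c_{k,m}c_m^{-1}\mathsf X_{\mathsf h},\mathsf X_{\partial_e\mathsf h})$ as $(\mathsf X_j,\mathsf Y_j)$, $j\ge1$, and put $M=2^{k/100}$. For large $k$ there are at most $M$ pairs. Derivatives of fixed order of spherical harmonics grow polynomially in the degree. By \eqref{bern}, these fields and the corresponding harmonic potentials therefore have $C^5$ norms
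\begin{equation}\label{size}
\text{at most }M\text{ on }\{|x|\ge1\},\qquad\text{at most }M2^{-k/2}\text{ on }\{|x|\ge2\}.
\end{equation}
Let $\mathsf A_k=\sum_j(\mathsf X_j\otimes\mathsf Y_j-\mathsf Y_j\otimes\mathsf X_j)$. By \eqref{id}, $\mathsf A_k=\curl(p_k(|x|^{-2})e)$ for $\varrho_0\le|x|\le2$. Together with \eqref{size}, this shows that $\mathsf A_k\to\mathsf A$ in $C^3(\{|x|\ge\varrho_0\})$.

Take a radial cutoff $\chi_1$, equal to $1$ for $|x|\le\varrho_0$ and supported in $\{|x|<\varrho_1\}$. Set $w^{\rm in}=\nabla\cdot(\chi_1(\mathsf A-\mathsf A_k))$. This field is divergence--free. It is even, because $\mathsf X_j$ and $\mathsf Y_j$ have opposite parities. Hence it is orthogonal to $\cR$. Moreover $\|w^{\rm in}\|_{C^2}\le CM^3$, and
\[w^{\rm in}+\nabla\cdot\mathsf A_k\to\overline w\quad\text{in }C^2(\R^N).\]

\emph{Oscillations.} With $\nu=M^{18}$, put
\[\Xi=\sum_j\Big(\frac2{j\nu}\Big)^{1/2}\big(\sin(j\nu t)\mathsf X_j+\cos(j\nu t)\mathsf Y_j\big),\qquad w_k=w^{\rm in}+\partial_t\Xi.\]
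Let $q_k$ be $\chi$ times the combination of harmonic potentials that corresponds to $\partial_t\Xi$. Properties (i) and (ii) hold by construction. By \eqref{size}, the norms in (iii) are at most $CM^{31}2^{-k/2}$, which tends to zero.

For (iv) we use the classical averaging change of variables. The time average of $(\partial_t\Xi\cdot\nabla)\Xi$ is $-\nabla\cdot\mathsf A_k$. So
\[\Xi_1=\int_0^t\big((\partial_t\Xi\cdot\nabla)\Xi+\nabla\cdot\mathsf A_k\big)\]
has period $2\pi/\nu$. In $C^3$ we have $\Xi=O(\nu^{-1/2}M^2)$, $\partial_t\Xi=O(\nu^{1/2}M^{5/2})$ and $\Xi_1=O(\nu^{-1}M^{9/2})$. The map $\Theta(t)=\mathrm{id}-\Xi+\Xi_1$ thus tends to the identity in $C^3$, and
\[(\partial_t+w_k\cdot\nabla)\Theta=w^{\rm in}+\nabla\cdot\mathsf A_k-(w^{\rm in}\cdot\nabla)\Xi+(w_k\cdot\nabla)\Xi_1.\]
The last two terms are $O(M^{-2})$ in $C^2$. Therefore $\Theta(t)\circ\Phi_k(t)\circ\Theta(0)^{-1}$ is the flow of a field that tends to $\overline w$ in $C^2$, uniformly in $t$. This proves (iv).
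\end{proof}

\begin{proposition}\label{active}
The whole domain $\Omega$ is active.
\end{proposition}

\begin{proof}
Write $B_a=B(x_0,ad)$. Suppose that $B_\varrho$ is active and that $B_3\Subset\Omega$. We first show that every $x_1\in\partial B_\varrho$ lies in an active set containing $B_1$. We use Lemma \ref{stir}, translated to $x_0$ and dilated by $d$, with $e$ pointing to $x_1$.

\medskip\noindent\emph{Step 1. A transport that preserves resultant and torque.}
Let $(r_i)$ be a basis of $\cR$. Choose $\mathsf k_i\in C_c^\infty(B_1)^N$ with $(\mathsf k_i,r_j)=\delta_{ij}$. Then
\[\varphi^\flat=\varphi-\sum_i(\varphi,r_i)\mathsf k_i\]
is a projection onto balanced fields. Let $\Phi$ be a smooth volume--preserving diffeomorphism equal to the identity outside $B_3\setminus B_1$. Define
\[\Phi_*y=((\nabla\Phi)^{-t}y)\circ\Phi^{-1},\qquad L_\Phi y=y+(\Phi_*y-y)^\flat,\qquad S_\Phi(y,\theta)=(PL_\Phi y,\theta\circ\Phi^{-1}).\]
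The field $L_\Phi y$ is the only element of $\Phi_*y+\operatorname{span}(\mathsf k_i)$ that has the same products with the $r_i$ as $y$. Since $\Phi_*\mathsf k_i=\mathsf k_i$, it follows that $L_\Phi L_{\Phi'}=L_{\Phi\circ\Phi'}$. Also $L_\Phi\nabla\pi=\nabla(\pi\circ\Phi^{-1})$. Hence $PL_\Phi P=PL_\Phi$ and $S_\Phi^{-1}=S_{\Phi^{-1}}$.

With $\Phi^\sharp\varphi=(\nabla\Phi)^{-1}(\varphi\circ\Phi)$, the transpose of $S_\Phi$ is
\[S_\Phi^*\Psi=\Big(\Phi^\sharp\varphi-\sum_i(\varphi,\mathsf k_i)(\Phi^\sharp r_i-r_i),\ \psi\circ\Phi\Big).\]
It maps $V_{6/5}$ to itself, by the Piola identity. So $S_\Phi$ is bounded on $V_6$ and on $V^*$, and by interpolation on $X$. The bounds are uniform when $\delta=\|\Phi-\mathrm{id}\|_{C^2}$ is small. By density, $S_\Phi$ is strongly continuous on these spaces with respect to $\Phi\in C^2$.

For $U=(y,\theta)\in V_6$ we have $\|\nabla\cdot L_\Phi y\|_{L^6}\le C\delta\|U\|_{V_6}$ and $L_\Phi y\cdot n=0$. Elliptic regularity for the Neumann problem gives $\|(1-P)L_\Phi y\|_{W^{1,6}}\le C\delta\|U\|_{V_6}$. Consequently
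\[\|(S_\Phi U)\circ\Phi-U\|_{W^{1,6}}\le C\delta\|U\|_{V_6},\qquad\|(S_{\Phi^{-1}}^*\Psi)\circ\Phi-\Psi\|_{W^{1,6/5}}\le C\delta\|\Psi\|_{V_{6/5}}.\]
Changing variables by $\Phi$ in $\langle\cA S_\Phi U,S_{\Phi^{-1}}^*\Psi\rangle$, we obtain
\begin{equation}\label{conj}
\|S_\Phi^{-1}\cA S_\Phi-\cA\|_{V_6\to V^*}\le C\delta.
\end{equation}

\medskip\noindent\emph{Step 2. For small $|\kappa|$ and $\Phi=\exp(\kappa\overline w)$, we have $U_0\leadsto S_\Phi U_0$ for all $U_0$.}
On $(0,\tau)$ put
\[w=\beta_\tau'w_k(\beta_\tau),\qquad q=\beta_\tau'q_k(\beta_\tau),\qquad S(t)=S_{\Phi_k(\beta_\tau(t))}.\]
For $Z=(z,\vartheta)$ let
\[\Gamma(Z)=\partial_t(w-\nabla q)-\Delta w+(\curl w)(z+w).\]
By Lemma \ref{stir}(i)--(ii), $\Gamma$ vanishes in $B_2\setminus B_{\varrho_1}$. Write $\Gamma=\Gamma_{\rm in}+\Gamma_{\rm out}$, with supports in $\overline{B_{\varrho_1}}$ and $B_3\setminus B_2$ respectively. By Lemma \ref{stir}(iii), we can choose $k=k(\tau)\to\infty$ so that the coefficients of the affine map $\Gamma_{\rm out}$ are bounded by $1$. Consider
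\[Y'+S^{-1}\cA SY=S^{-1}\big(\cN(SY)-(\Gamma_{\rm out}(SY)^\flat,0)\big),\qquad Y(0)=U_0.\]
By \eqref{conj} and Lemma \ref{stir}(iv), $\mathcal B=\cA-S^{-1}\cA S$ has norm at most $\delta_*$ for small $|\kappa|$ and large $k$. Apply Lemma \ref{pert} to $Y-e^{-t\cA}U_0$. The Lipschitz constant is independent of $\tau$, and
\[\|\cM(\cdot,0)\|_\F\le\delta_*\|e^{-t\cA}U_0\|_{L^6(0,\tau;V_6)}+C\tau^{1/6}\to0,\]
uniformly for $U_0$ in a compact subset of $X$. So $Y$ exists for small $\tau$. The function $Z=(z,\vartheta)=SY$ satisfies $Z(0)=U_0$ and $Z(\tau)\to S_\Phi U_0$.

Along the flow of $w$, a transported field $\tilde y=\Phi_*y$ satisfies $\partial_t\tilde y=-(\curl\tilde y)w-\nabla(w\cdot\tilde y)$. The projection $P$ and the terms $\mathsf k_i$ do not change the curl on the support of $w$. Therefore $Z\in\E$ and
\[Z'=SY'-\big(((\curl z)w)^\flat,\ w\cdot\nabla\vartheta\big).\]
Put $U=Z+(w,0)$. It has the same values as $Z$ on the wall and at $t=0,\tau$. We have
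\[\nabla\cdot(z\otimes w+w\otimes z+w\otimes w)=(\curl w)(z+w)+(\curl z)w+\nabla\big(z\cdot w+\tfrac12|w|^2\big).\]
Hence $U$ solves \eqref{abs} with
\[G=\big(\Gamma+(\curl z)w-((\curl z)w)^\flat-\Gamma_{\rm out}^\flat,\ 0\big).\]
The field $\Gamma+(\curl z)w$ is balanced. Indeed, $w$ is balanced, and so are gradients of compactly supported functions and divergences of compactly supported symmetric tensors. This field thus equals $\Gamma^\flat+((\curl z)w)^\flat$, and
\[G=(\Gamma_{\rm in}^\flat,0).\]
Now $\Gamma_{\rm in}^\flat$ is bounded, balanced and compactly supported in the active ball $B_\varrho$. Convolution with an even kernel preserves balance, so $G\in L^6(0,\tau;\cG)$. Lemma \ref{split} proves the claim.

\medskip\noindent\emph{Step 3. Propagation.}
For $K\in\cK$, Step 2 with $\pm\kappa$ gives
\[U_0\leadsto S_\Phi^{-1}U_0\leadsto S_\Phi^{-1}U_0+cK\leadsto U_0+cS_\Phi K.\]
So $S_\Phi\cK\subset\cK$. Let $(\varphi,\psi)$ be a test pair in $\Phi(B_\varrho)$ with $\varphi$ balanced. Then $(L_{\Phi^{-1}}\varphi,\psi\circ\Phi)$ is a pair of the same kind in $B_\varrho$, and
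\[(P\varphi,\psi)=S_\Phi(PL_{\Phi^{-1}}\varphi,\psi\circ\Phi)\in\cK.\]
Thus $\Phi(B_\varrho)$ is active, and it contains $B_1$. Since $\overline w$ is transverse to $\partial B_\varrho$ at $x_1$, it contains $x_1$ for a small $\kappa$ of the right sign.

Next, a union of active sets that all contain a common ball is active. To see this, define $\flat$ with the $\mathsf k_i$ supported in that ball, and write a balanced test field as $\sum_j(\chi_j\varphi)^\flat$ for a partition of unity $(\chi_j)$. By Lemma \ref{seed}, there is therefore a largest active set $O\supset B$.

Suppose that $O\ne\Omega$. As $\Omega$ is connected, some $x_0\in O$ satisfies $3\dist(x_0,\Omega\setminus O)<\dist(x_0,\partial\Omega)$. Let $x_1$ be a nearest point of $\Omega\setminus O$, and take $d=|x_1-x_0|/\varrho$. Then $O\cup\Phi(B_\varrho)$ is active and contains $x_1$. This contradicts the maximality of $O$.
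\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Necessity.} Suppose that (b) fails. Then $\cT(X)$ is an interval other than $\R$. Changing the sign of $r_0$ if needed, we have $\cT\le C$. The controls contribute nothing to \eqref{ang}, so
\[(U(T),\Psi_0)\ge(U_0,\Psi_0)-CT.\]
Hence $U_0=m\Psi_0$ cannot be driven to $\bU(T)$ when $m$ is large.

\emph{Sufficiency.} Let $(\varphi,\psi)\in V_{6/5}$ annihilate $\cG$. By Proposition \ref{active}, $\psi=0$ and $\varphi\in\cR$. By Lemma \ref{seed}, $\varphi_N\equiv0$ and $(\varphi,b)=0$. Also $\varphi\cdot n=0$. By reflexivity, $\cG=V^*$ if $(\Omega,b)$ is not exceptional. If it is exceptional, $\cG$ contains every $G$ with $\langle G,\Psi_0\rangle=0$.

Since $A$ is continuous, there is $t_*\in(0,T)$ near which one of (I)--(III) holds. The path
\[U^0(t)=(1-t/t_*)e^{-t\cA}U_0+(t/t_*)\bU(t)\]
belongs to $\E(0,t_*)$ and joins $U_0$ to $\bU(t_*)$. In case (I) it solves \eqref{abs} with a force in $\F=L^6(\cG)$. Lemma \ref{split}, the continuity of $\bU$ and Theorem \ref{local}(i) then give (a).

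Assume now that $(\Omega,b)$ is exceptional and $\cT(X)=\R$. For $K_\pm\in V_6$ and $\alpha\in C_c^\infty((0,t_*);[0,1])$, define
\begin{gather*}
U^1(\varsigma,t)=(1-\alpha(t))U^0(t)+\alpha(t)\Big(\frac{1+\varsigma}2K_++\frac{1-\varsigma}2K_-\Big),\\
m(\varsigma,t)=(U_0-U^1(\varsigma,t),\Psi_0)-\int_0^t\cT(U^1(\varsigma,t'))\,dt'.
\end{gather*}
Since $V_6$ is dense in $X$, we can choose $K_\pm$ with $\mp\cT(K_\pm)$ as large as we wish. We then take $\alpha=1$ outside a set of small measure. In this way $m(1,t_*)>1$ and $m(-1,t_*)<-1$.

Fix a smooth compactly supported $K_0\in V_6$ with $(K_0,\Psi_0)=1$. It exists because $\curl r_0\ne0$. Put $U^2=U^1+mK_0$. Then $\cT(U^2)=\cT(U^1)$ and $\frac d{dt}(U^2,\Psi_0)=-\cT(U^2)$. By \eqref{ang}, $U^2$ solves \eqref{abs} with a force in $L^6(\cG)$. It joins $U_0$ to $\bU(t_*)+m(\varsigma,t_*)K_0$.

By Lemma \ref{split}, at a time $t_0$ arbitrarily close to $t_*$ we reach from $U_0$ a continuous curve of states $\bU(t_0)+Z_0(\varsigma)$, with
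\[\sup_\varsigma\|Z_0(\varsigma)-m(\varsigma,t_*)K_0\|_X\]
as small as we wish. In case (II), choose $\varsigma$ with $m(\varsigma,t_*)=0$ and apply Theorem \ref{local}(i). In case (III), restrict $\varsigma$ to an interval that $m(\cdot,t_*)$ maps onto $[-2\varepsilon_0^{1+\gamma},2\varepsilon_0^{1+\gamma}]$. If $\varepsilon_0$ is small and the error is much smaller than $\varepsilon_0^{1+\gamma}$, Theorem \ref{local}(ii) applies. This proves (a).
\end{proof}

\noindent\textbf{Some open problems.} When (b) fails, \eqref{ang} gives a necessary condition relating $U_0$, $\bU(T)$ and $T$. We have not described the exact set of states that can then be driven to $\bU(T)$.

The proof gives no explicit bound for the cost of the global control. It also relies on a Lipschitz derivative of the wall law in Proposition \ref{step}, so it does not cover threshold friction of Tresca type.

\begin{thebibliography}{99}\small

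\bibitem{AS} A.~Agrachev and A.~Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.

\bibitem{Ca} N.~Carre\~no, Local controllability of the $N$-dimensional Boussinesq system with $N-1$ scalar controls in an arbitrary control domain, \emph{Math. Control Relat. Fields} 2 (2012), 361--382.

\bibitem{CS} F.~W. Chaves-Silva, E.~Fern\'andez-Cara, K.~Le Balc'h, J.~L.~F. Machado and D.~A. Souza, Global controllability of the Boussinesq system with Navier-slip-with-friction and Robin boundary conditions, \emph{SIAM J. Control Optim.} 61 (2023), 484--510.

\bibitem{CL} J.-M. Coron and P.~Lissy, Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components, \emph{Invent. Math.} 198 (2014), 833--880.

\bibitem{CMS} J.-M. Coron, F.~Marbach and F.~Sueur, Small-time global exact controllability of the Navier--Stokes equation with Navier slip-with-friction boundary conditions, \emph{J. Eur. Math. Soc.} 22 (2020), 1625--1673.

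\bibitem{FGGP} E.~Fern\'andez-Cara, M.~Gonz\'alez-Burgos, S.~Guerrero and J.-P. Puel, Null controllability of the heat equation with boundary Fourier conditions: the linear case, \emph{ESAIM Control Optim. Calc. Var.} 12 (2006), 442--465.

\bibitem{FLZ} X.~Fu, Q.~L\"u and X.~Zhang, \emph{Carleman Estimates for Second Order Partial Differential Operators and Applications}, Springer, 2019.

\bibitem{FI} A.~V. Fursikov and O.~Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{G} S.~Guerrero, Local exact controllability to the trajectories of the Navier--Stokes system with nonlinear Navier-slip boundary conditions, \emph{ESAIM Control Optim. Calc. Var.} 12 (2006), 484--544.

\bibitem{GM} S.~Guerrero and C.~Montoya, Local null controllability of the $N$-dimensional Navier--Stokes system with nonlinear Navier-slip boundary conditions and $N-1$ scalar controls, \emph{J. Math. Pures Appl.} 113 (2018), 37--69.

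\bibitem{HS} V.~Hern\'andez-Santamar\'{\i}a, A Lebeau--Robbiano approach to the controllability of the Boussinesq system with a reduced number of controls, arXiv:2608.12815.

\bibitem{HLZ} F.~Huang, Z.~Liu and Y.~Zhuo, Global controllability of the Navier--Stokes equations with no-slip walls, arXiv:2612.21185.

\bibitem{HLZZ} F.~Huang, Z.~Liu, P.~Zhang and Y.~Zhuo, Global controllability of the Navier--Stokes equations with a scalar control, arXiv:2612.48905.

\bibitem{LLWZ} J.~Liao, Q.~L\"u, Y.~Wang and P.~Zhang, Small time global controllability of Navier--Stokes equations, arXiv:2612.24492.

\bibitem{Lo} G.~G. Lorentz, \emph{Bernstein Polynomials}, University of Toronto Press, 1953.

\bibitem{M} C.~Montoya, Remarks on local controllability for the Boussinesq system with Navier boundary condition, \emph{C. R. Math.} 358 (2020), 169--175.

\bibitem{NR} V.~Nersesyan and M.~Rissel, Global controllability of Boussinesq flows by using only a temperature control, arXiv:2404.09903.

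\bibitem{PW} J.~Pr\"uss and M.~Wilke, On critical spaces for the Navier--Stokes equations, \emph{J. Math. Fluid Mech.} 20 (2018), 733--755.

\bibitem{Ri} M.~Rissel, Global controllability of Boussinesq channel flows only through the temperature, arXiv:2411.02200.

\bibitem{Se} J.~Serrin, On the interior regularity of weak solutions of the Navier--Stokes equations, \emph{Arch. Rational Mech. Anal.} 9 (1962), 187--195.

\end{thebibliography}
\end{document}
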